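# Communication efficient distributed optimization and non-linear estimation under approximate convexity and coarse monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed non-linear estimators rely on a convexity-type condition on the aggregate of the agents' privately known models. This paper determines how far such a condition can fail before polynomial communication becomes impossible. We consider $N$ agents on a connected graph and a parameter in the unit ball of $\mathbb R^M$. Communication is counted in bits, and local computation is unrestricted.

Suppose that the agents hold 1-Lipschitz costs whose average is within $\Delta$ of a convex function. We show that polynomially many bits yield an $\varepsilon$-minimizer if $\Delta\le c\varepsilon^3/\sqrt N$, in every dimension. We also prove a converse for all protocols, which matches this dimension-free tolerance up to a constant. Combined with known evaluation-based algorithms, these results place the threshold for polynomial communication at $\max\{\varepsilon^3/\sqrt N,\ \varepsilon^2/\sqrt M,\ \varepsilon/M\}$, up to logarithmic factors.

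For non-linear least squares with a Lipschitz sensing map, we require aggregate monotonicity only along secants of relative length $\tau$. Fix the normalized monotonicity constant in $(0,1/16]$. If $\tau\le c/N$, mean squared error $O(1/t)$ is attainable with $\mathrm{poly}(N,M)\log t$ bits. If $\tau\ge C/N$ and the dimension is large, even constant error requires $\exp(\Omega(M\tau^2))$ bits.

**Keywords:** Distributed estimation, Distributed optimization, Approximate convexity, Non-linear least squares, Communication complexity

## 1 Introduction

We consider a network of agents that must determine a common vector parameter when each agent knows only its own part of the model. In estimation, that part is a non-linear sensing function. In optimization, it is a local cost. The individual parts may be arbitrarily non-convex, and structure is assumed only of their aggregate.

The estimator CREDO-NL of Sahu, Jakovetic, Bajovic and Kar [1] is a representative method. It attains mean squared error (MSE) $O(1/t)$ with a sublinear number of transmissions. Its analysis assumes an aggregate strict monotonicity condition, which a centralized least squares estimator does not need. The condition involves derivatives, so a ripple of arbitrarily small amplitude in the sensing functions can destroy it. Convexity of a sum of costs is equally fragile. We therefore ask at what resolution the aggregate must be well behaved for the network to solve its problem with little communication.

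For algorithms that only evaluate the model, the required resolution becomes finer as the dimension $M$ grows. Agents can do more than evaluate, because each knows its own function entirely. We show that this removes the dimension from the answer. With the parameter in the unit ball and no limit on local computation, the contributions are as follows.

1. We construct a distributed surrogate for the gradient of a sum of Lipschitz functions. It bounds averaged increments in all directions at once, and the averaging radius depends on $N$ but not on $M$.
2. For 1-Lipschitz costs whose average is within $\Delta$ of a convex function, polynomially many bits give accuracy $\varepsilon$ whenever $\Delta\le c\varepsilon^3/\sqrt N$. A converse shows that this is the best dimension-free tolerance, and that it is the only improvement over evaluation-based algorithms, up to logarithmic factors.
3. We introduce a scale of conditions, indexed by $\tau\in(0,1]$, between the monotonicity condition of [1] and quantitative global observability. With the other constants fixed, polynomial communication in every dimension is possible up to $\tau$ of order $1/N$ and no further. In the tractable range the estimator is strongly consistent and has MSE $O(1/t)$, although the least squares cost may have spurious local minima.

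We now review related work. Recursive estimators for non-linear models are developed in [2, 3], and increasingly sparse communication in [1, 4]. The bit complexity of convex optimization goes back to Tsitsiklis and Luo [5]. Non-convex local costs with an exactly convex sum are treated in [6, 7]. With no assumption on the sum, exponentially many bits are necessary [8].

Approximately convex functions have been studied in the evaluation model [9–11], where Risteski and Li [11] found the threshold. Simulating those algorithms over the network gives the best earlier tolerance known to us. It vanishes as $M\to\infty$.

Our proofs use several existing ideas. Hart and Mansour [12] showed that correlated equilibria need little communication. Cai et al. [13] run exponential weights over a set of deviations and play a composition of a random number of sampled deviations. Our routine applies their sampling scheme to translations. We center the translations and charge a linear price for their mean, which produces the surrogate gradient and the averaging radius. The lower bounds use the information method of Bar-Yossef et al. [14]. Hiding a convex valley behind a radial function is an idea of [11]. The additional task here is to split such a function into Lipschitz pieces that do not reveal the valley.

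Section 2 describes the model, and Section 3 presents the algorithms. Section 4 states the main results, and Section 5 gives an example. Sections 6 and 7 contain a discussion and conclusions. Proofs are in Appendix A.

## 2 Model and preliminaries

Throughout, $\Theta$ is the closed Euclidean unit ball of $\mathbb R^M$, and $\mathcal P$ is the projection onto it. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Network model and communication cost

There are $N\ge2$ agents on a connected undirected graph. They know the graph, $M$, and the parameters of the problem class. Each agent knows its own function and no other.

A protocol exchanges binary messages along edges and may use private and shared randomness. The bits sent so far and the shared randomness determine who speaks next and where a message ends. The cost is the expected total number of bits. Local computation is free.

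### 2.2 Approximately convex aggregate costs

Agent $n$ holds $h_n:\Theta\to\mathbb R$, and the objective is $H=\frac1N\sum_nh_n$.

**Assumption 1.** Each $h_n$ is 1-Lipschitz, and there is a convex function $F$, unknown to the agents, with $|H-F|\le\Delta$ on $\Theta$.

An output $\widehat x\in\Theta$ has *accuracy* $\varepsilon$ if $\mathbb EH(\widehat x)-\min_\Theta H\le\varepsilon$.

The following benchmark is known [9, 11]. Polynomially many evaluations of $H$, in $M$ and $1/\varepsilon$, give accuracy $\varepsilon$ when
$$\Delta\le c\max\{\varepsilon^2/\sqrt M,\ \varepsilon/M\}.\tag{1}$$
In the evaluation model, (1) is optimal up to logarithmic factors [11].

### 2.3 Sensing model and coarse monotonicity

At times $t=1,2,\dots$, agent $n$ observes
$$y_n(t)=f_n(\theta)+\gamma_n(t),\qquad\theta\in\Theta,\qquad f_n:\Theta\to\mathbb R^{M_n}.$$
Write $f$ and $\gamma$ for the stacked vectors. Least squares weights are absorbed into $f_n$ and $y_n$.

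The noise has mean zero, is i.i.d. in time, and is independent across agents. It satisfies $\mathbb E\|\gamma(t)\|^2\le\sigma^2$ for a known $\sigma\ge1$. Any finite number of messages may be exchanged between samples. We write $x_n(t)$ for the estimate of agent $n$ and $\mathcal C_t$ for the cost incurred by time $t$.

**Assumption 2.** The map $f$ is 1-Lipschitz. For given $\tau,\mu\in(0,1]$ and all $x,x+d\in\Theta$,
$$\langle f(x+\tau d)-f(x),\ f(x+d)-f(x)\rangle\ge\mu\tau\|d\|^2.\tag{2}$$

The Lipschitz constant 1 is a normalization. By the Cauchy–Schwarz inequality, Assumption 2 implies
$$\|f(x+d)-f(x)\|\ge\mu\|d\|.\tag{3}$$
For $\tau=1$, condition (2) is a quantitative form of global observability. For continuously differentiable $f$, dividing (2) by $\tau$ and letting $\tau\to0$ gives
$$\langle Df(x)d,\ f(x+d)-f(x)\rangle\ge\mu\|d\|^2,\tag{4}$$
which is Assumption 7 of [1].

Conversely, (4) implies (2) for every $\tau$, with constant $\mu/2$. To see this, apply (4) to the pair $x+sd$, $x+d$ and integrate over $s\in[0,\tau]$. The left side of (2) is then at least
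$$\mu(\tau-\tau^2/2)\|d\|^2+\tfrac12\|f(x+\tau d)-f(x)\|^2.$$

## 3 SECANT: a communication efficient surrogate for the aggregate gradient

All sums below are accumulated along a fixed spanning tree and sent back to every agent.

### 3.1 The routine

Suppose that agent $n$ holds an $\ell_n$-Lipschitz function $\phi_n$ on $\mathbb R^M$, with $\sum_n\ell_n\le1$. Agents with $\ell_n=0$ contribute zero to all sums.

Given $\delta\in(0,1/2]$, put $\eta=\delta/7$. Choose an $\eta$-net $V\subset\Theta$ of $\Theta$ with $|V|\le(3/\eta)^M$, and set
$$J=\lceil\eta^{-2}\rceil,\qquad T=\lceil8\eta^{-2}\ln|V|\rceil.$$
Agent $n$ keeps a private distribution $\nu_{n,i}$ on $V$, initially uniform. Round $i=1,\dots,T$ has three steps.

1. Let $m_{n,i}$ be the mean of $\nu_{n,i}$. Agent $n$ sets the price $g_{n,i}=-\ell_nm_{n,i}/\|m_{n,i}\|$, or zero if the mean is zero.
2. It draws a length uniformly from $\{0,\dots,J-1\}$. It forms the sum $w_{n,i}$ of that many independent steps $v-m_{n,i}$, with $v\sim\nu_{n,i}$. The network computes a common vector $w_i$ within $\eta$ of $\sum_nw_{n,i}$.
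3. Agent $n$ updates
$$\begin{aligned}\lambda_{n,i}(v)&=\phi_n(w_i+v)-\phi_n(w_i)-\langle g_{n,i},v\rangle,\\ \nu_{n,i+1}(v)&\propto\nu_{n,i}(v)\exp\!\big(-\eta\lambda_{n,i}(v)/(4\ell_n)\big).\end{aligned}\tag{5}$$

The output is a common vector within $\eta$ of $T^{-1}\sum_{n,i}g_{n,i}$. For each network sum, every agent first rounds its vector to the lattice $\frac{\eta}{N\sqrt M}\mathbb Z^M$.

More generally, let the functions $\psi_n$ have Lipschitz constants summing to at most $\Lambda$. Then $\mathrm{SECANT}(\psi,x,s,\Lambda,\delta)$ denotes $\Lambda$ times the output for $\phi_n(z)=\psi_n(x+sz)/(\Lambda s)$.

**Proposition 1.** *The routine uses $O(NM^2\delta^{-2}\log^2(NM/\delta))$ bits, and its output $g$ satisfies $\|g\|\le2\Lambda$. With $\psi=\sum_n\psi_n$, there is a random vector $w$ such that $\mathbb E\|w\|^2\le64Ns^2/\delta^2$ and*
$$\langle\mathbb Eg,v\rangle\le\mathbb E[\psi(x+w+v)-\psi(x+w)]+\delta\Lambda s\qquad\text{for all }\|v\|\le s.\tag{6}$$

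Isotropic Gaussian smoothing gives an inequality of this form with $\mathbb E\|w\|^2$ of order $Ms^2/\delta^2$. Proposition 1 replaces $M$ by $N$.

### 3.2 Optimization

Each agent subtracts a constant so that $h_n(0)=0$. For a function $h$ on $\Theta$, define the extension
$$\widetilde h(x)=\lambda h(x/\lambda)+3(\lambda-1),\qquad\lambda=\max\{1,\|x\|\}.\tag{7}$$
Put $\psi_n=\widetilde h_n/N$, $\delta=\varepsilon/256$, $s=\delta^2/\sqrt N$ and $B=\lceil(24/\varepsilon)^2\rceil$. Starting from $x^1=0$, all agents perform
$$x^{b+1}=\mathcal P\Big[x^b-\frac1{12\sqrt B}\,\mathrm{SECANT}(\psi,x^b,s,6,\delta)\Big].\tag{8}$$
They output the average of $x^1,\dots,x^B$.

### 3.3 Estimation

The agents keep a common estimate $x$, initially zero, and communicate only at $t=1,2,4,\dots$. Let $\bar y_n$ be the sample mean of agent $n$ at such a time, and put $\beta=\mu^2/256$. The following step is repeated $\lceil1024N/\mu^2\rceil$ times.

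Agent $n$ forms the residual $r_n=\bar y_n-f_n(x)$ and the function $\psi_n(p)=-\langle f_n(\mathcal Pp),r_n\rangle$. Using self-delimiting integer codes, the network computes
$$A^2=\frac{\sigma^2}{Nt}\sum_n\Big(\big\lfloor Nt\|r_n\|^2/\sigma^2\big\rfloor+1\Big).$$
It then updates
$$\begin{aligned}g&=\mathrm{SECANT}\big(\psi,\ (1-\beta A)_+x,\ 2\tau A/\mu,\ \sqrt NA,\ \beta/\sqrt N\big),\\ x&\leftarrow\mathcal P\Big[x-\frac{\mu}{64N}\,g\Big].\end{aligned}\tag{9}$$
For smooth $f_n$ and interior $x$, the gradient $\nabla\psi_n(x)$ is the usual local innovation. Thus (9) replaces the aggregate innovation by its secant surrogate.

## 4 Main results

The first two results concern approximately convex costs.

**Theorem 4.1.** *Let $0<\varepsilon\le1$, and let Assumption 1 hold with*
$$\Delta\le2^{-24}\varepsilon^3/\sqrt N.$$
*Then algorithm (8) has accuracy $\varepsilon$ and uses $O(NM^2\varepsilon^{-4}\log^2(NM/\varepsilon))$ bits.*

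**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $0<\varepsilon\le c$, that $C\varepsilon^3/\sqrt N\le\Delta\le\varepsilon$, and that*
$$\mathcal E:=M\min\{\Delta^2/\varepsilon^4,\ \Delta/\varepsilon\}\ge C\log(N/\varepsilon).$$
*On any connected graph, every protocol that gives agent 1 accuracy $\varepsilon$ on all instances of Assumption 1 costs at least $\exp(c\mathcal E)$ bits on some instance.*

**Remark 1.** For fixed $N$ and small $\varepsilon$, the largest $\Delta$ that permits communication polynomial in $M$ is of order $\varepsilon^3/\sqrt N$, with no logarithmic gap. This holds already for two agents.

**Remark 2.** The theorems also locate the threshold in finite dimension. Put
$$\Delta^*=\max\{\varepsilon^3/\sqrt N,\ \varepsilon^2/\sqrt M,\ \varepsilon/M\}.$$
A sufficiently precise evaluation of $H-H(0)$ costs polynomially many bits. Hence Theorem 4.1 and (1) give cost polynomial in $N,M,1/\varepsilon$ when $\Delta\le c\Delta^*$. When $\varepsilon\le c$ and $C\Delta^*\log^2(NM/\varepsilon)\le\Delta\le\varepsilon$, Theorem 4.2 gives the superpolynomial bound $\exp(c\log^2(NM/\varepsilon))$. The first term of $\Delta^*$ dominates once $M\ge N/\varepsilon^2$.

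The next two results concern estimation.

**Theorem 4.3.** *Let Assumption 2 hold with $\tau\le2^{-24}\mu^6/N$. For every $\theta\in\Theta$ and every agent $n$, estimator (9) satisfies $x_n(t)\to\theta$ almost surely. Moreover, for all $t\ge1$,*
$$\mathbb E\|x_n(t)-\theta\|^2\le\frac{C_\mu\sigma^2}{t},\qquad\mathcal C_t\le C_\mu N^3M^2\log^2(NM)\log(2t),$$
*where $C_\mu$ depends only on $\mu$.*

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Suppose that $C/N\le\tau\le1$, that $M\tau^2\ge C\log(2/\tau)$, and that $M_n=M+1$ for all $n$. Fix a connected graph, a time $t$, and a noise law as in Section 2.3, possibly zero.*

*Suppose that a protocol satisfies $\mathbb E\|x_1(t)-\theta\|^2\le1/64$ for every interior $\theta$ and every $C^\infty$ model obeying Assumption 2 with $\mu=1/16$. Then $\mathcal C_t\ge\exp(cM\tau^2)$ for some such model and parameter.*

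**Remark 3.** For each fixed $\mu\le1/16$, the dimension-free threshold for $\tau$ is therefore of order $1/N$. The hard models are smooth and, by (3), globally observable with uniformly invertible gain matrices. The bound holds at every time and without noise, so more samples do not help.

## 5 An illustrative example

The following model shows that Assumption 2 is strictly weaker than (4) for every $\tau>0$. It is also the basis of Theorem 4.4.

Put $\zeta=\tau/400$. Let $\Gamma=(\Gamma_1,\Gamma_2):\mathbb R\to\mathbb R^2$ be odd, with
$$\Gamma_1'(s)=\begin{cases}1,&|s|\le0.09,\\-1/4,&|s|\ge0.11,\end{cases}\qquad\Gamma_2'(s)=\begin{cases}0,&|s|\le\zeta,\\1,&|s|\ge2\zeta.\end{cases}$$
Both derivatives are interpolated linearly in between. Then $\Gamma_1(1/2)=0$. For a unit vector $u$ and $\xi=\langle x,u\rangle$, define
$$U_u(x)=\big(x+(\Gamma_1(\xi)-\xi)u,\ \Gamma_2(\xi)\big)\in\mathbb R^{M+1}.$$

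**Proposition 2.** *The map $U_u$ is $\sqrt2$-Lipschitz and satisfies (2) with constant $1/2$.*

*Proof.* The map is the orthogonal sum of the identity on $u^\perp$ and the curve $\Gamma$, and $\|\Gamma'\|\le\sqrt2$. It suffices to prove $\mathbb E\langle\Gamma'(S),\Gamma'(S')\rangle\ge1/2$ for independent $S,S'$, where $S'$ is uniform on an interval and $S$ is uniform on a subinterval of relative length $\tau$.

The inner product is always at least $-1/4$. It is at least $3/4$ unless one of $|S|,|S'|$ is below $2\zeta$ and the other exceeds $0.09$. If this can happen, the longer interval has length at least $0.085$. The exception then has probability at most $8\zeta/(0.085\tau)<1/4$. ∎

Take $f_n=U_u/(2\sqrt N)$ and $\theta=u/2$, so that Assumption 2 holds with $\mu=1/8$. On the slab $|\xi|<\zeta$ we have $U_u(x)=(x,0)$, while $U_u(\theta)=(0,\Gamma_2(1/2))$. The origin is thus a strict spurious local minimum of the least squares cost. Every noiseless local innovation vanishes there, so noiseless CREDO-NL started at the origin never moves.

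Now let $u$ be uniformly random. A fixed point of $\Theta$ lies outside the slab with probability at most $2e^{-M\zeta^2/2}$. Neither the data nor the values and derivatives of $f$ inside the slab depend on $u$. By a union bound, any method that accesses $f$ only through point queries needs $\exp(\Omega(M\tau^2))$ queries to leave the slab. Theorem 4.3 thus covers models beyond the reach of polynomial-query methods.

## 6 Discussion

The results concern communication only. The distribution in (5) has exponentially large support, and Section 5 shows that exponential local work cannot be avoided with black-box access. It would be useful to identify structured models for which (5) can be sampled efficiently.

The hard instances have exponentially long descriptions. This is necessary, since an agent could otherwise transmit its whole model. The upper bounds use the geometry of the ball, and we make no claim for arbitrary convex sets. We have not optimized the numerical constants or the polynomial factors.

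## 7 Conclusions

Convexity and monotonicity of an aggregate need only hold at a coarse resolution, which is set by the number of agents and is independent of the dimension. For Lipschitz models on the ball, the dimension-free thresholds for polynomial communication are of order $\varepsilon^3/\sqrt N$ for approximate convexity and $1/N$ for coarse monotonicity. Beyond them, every protocol has cost exponential in the dimension.

## Appendix A: Proofs of main results

### A.1 Achievability

**Proof of Proposition 1.** By scaling, assume $x=0$ and $s=\Lambda=1$, so that $\psi_n=\phi_n$. There are $T+1$ network sums, and $\|w_{n,i}\|\le2J$. Each sum therefore costs $O(NM\log(NM/\delta))$ bits, which gives the stated total.

Exponential weights with rate $\eta$ has regret at most $\ln|V|/\eta+\eta T/8$ on every sequence of losses in an interval of length one [15, Theorem 2.2]. Since $|\lambda_{n,i}|\le2\ell_n$, we have, pathwise and for every $v\in V$,
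$$\frac1T\sum_i\lambda_{n,i}(v)\ge\frac1T\sum_i\int\lambda_{n,i}\,d\nu_{n,i}-\ell_n\eta.\tag{10}$$
Write $w_i^\circ=\sum_nw_{n,i}$. The price satisfies $-\langle g_{n,i},m_{n,i}\rangle=\ell_n\|m_{n,i}\|$. Lipschitz continuity and $\|w_i-w_i^\circ\|\le\eta$ then give
$$\int\lambda_{n,i}\,d\nu_{n,i}\ge\int\big[\phi_n(w_i^\circ+v-m_{n,i})-\phi_n(w_i^\circ)\big]\,d\nu_{n,i}(v)-2\ell_n\eta.$$

Condition on the earlier rounds and on the sum $w'$ of the other agents' walks. The last integral is the effect of adding one step to the walk of agent $n$. Let $S_J$ be a sum of $J$ independent centered steps. Because the length of the walk is uniform, the expectation of the integral telescopes to
$$\frac1J\,\mathbb E[\phi_n(w'+S_J)-\phi_n(w')]\ge-\frac{\ell_n}{J}\,\mathbb E\|S_J\|\ge-\frac{\ell_n}{\sqrt J}\ge-\ell_n\eta.$$

Let $w=w_I$ for an independent uniform round $I$. Let $g^\circ=T^{-1}\sum_{n,i}g_{n,i}$, so that $\|g^\circ\|\le1$ and $\|g\|\le2$. Taking expectations in (10) and summing over $n$ yields
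$$\langle\mathbb Eg^\circ,v\rangle\le\mathbb E[\psi(w+v)-\psi(w)]+4\eta\qquad(v\in V).$$
Passing from $V$ to the ball adds at most $2\eta$, and rounding $g^\circ$ adds at most $\eta$. This proves (6).

Given the past, the walks are independent and centered. Hence $\mathbb E\|w_i^\circ\|^2\le N(J-1)\le N/\eta^2$, and $(\mathbb E\|w\|^2)^{1/2}\le\sqrt N/\eta+\eta\le8\sqrt N/\delta$. ∎

**Proof of Theorem 4.1.** Replace $F(x)$ by $\inf_{y\in\Theta}\{F(y)+\|x-y\|\}$. This function is convex and 1-Lipschitz. It is still within $\Delta$ of $H$, because $H$ is 1-Lipschitz. In particular, $|F|\le2$ on $\Theta$.

Outside the ball, the extensions $\widetilde h_n$ and $\widetilde F$ have radial slope at most 5 and tangential slope at most 1. They are therefore 6-Lipschitz. Also, $|\widetilde H(x)-\widetilde F(x)|\le\Delta\max\{1,\|x\|\}$.

The function $\lambda F(x/\lambda)+3(\lambda-1)$ is jointly convex on the convex set $\{\lambda\ge\max\{1,\|x\|\}\}$. Its slope in $\lambda$ is at least $-2-1+3=0$. Its minimum over $\lambda$ is therefore $\widetilde F(x)$, and so $\widetilde F$ is convex.

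Let $x^*$ minimize $H$, and condition on an iterate $x$. Apply (6) with $v=\frac s2(x^*-x)$. We have $\mathbb E\|w\|\le8\delta$ and $1+8\delta+s\le2$. By convexity,
$$\begin{aligned}\mathbb E[\widetilde H(x+w+v)-\widetilde H(x+w)]&\le\frac s2\,\mathbb E[\widetilde F(x^*+w)-\widetilde F(x+w)]+4\Delta\\&\le\frac s2\,[F(x^*)-F(x)+96\delta]+4\Delta.\end{aligned}$$
The hypothesis says $\Delta\le\delta s$. Consequently,
$$F(x)-F(x^*)\le\langle\mathbb Eg,x-x^*\rangle+116\delta.$$

Let $g^b$ be the output of the routine at step $b$, so that $\|g^b\|\le12$. Expanding $\|x^{b+1}-x^*\|^2$ and summing gives
$$\frac1B\sum_b\langle g^b,x^b-x^*\rangle\le\frac{12}{\sqrt B}\le\frac\varepsilon2.$$
By convexity of $F$, the output has accuracy $\varepsilon/2+116\delta+2\Delta\le\varepsilon$. The cost is that of $B$ calls to the routine. ∎

**Proof of Theorem 4.3.** Condition on the data and on the iterate $x$ before one step. Put
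$$D=\|x-\theta\|,\qquad e=\|\bar y-f(\theta)\|+\sigma/\sqrt t.$$
Since $\|r\|^2\le A^2\le\|r\|^2+\sigma^2/t$, inequality (3) gives $\mu D-e\le A\le D+e$.

Each $\psi_n$ is $\|r_n\|$-Lipschitz, and these constants sum to at most $\sqrt NA$. The sum $\psi$ is $A$-Lipschitz. Write $s=2\tau A/\mu$ and $x'=(1-\beta A)_+x$. The error term in (6) is $\beta As$, and Chebyshev's inequality gives
$$\mathbb P(\|w\|>\beta A)\le\frac{256N^2\tau^2}{\mu^2\beta^4}\le\beta.$$
We claim that
$$\langle\mathbb Eg,x-\theta\rangle\ge\mu D^2/8-C_\mu e^2.\tag{11}$$

*Case $e\le\beta D$.* Here $\mu D/2\le A\le2D\le4$. Thus $v=\tau(\theta-x)$ has norm at most $s$, and $\beta A\le1$.

Suppose $\|w\|\le\beta A$. Then $p=x'+w$ lies in $\Theta$, and $\|p-x\|\le4\beta D$. With $p_\tau=p+\tau(\theta-p)$, we have
$$\|p+v-p_\tau\|\le4\beta\tau D,\qquad\|r-(f(\theta)-f(p))\|\le5\beta D,\qquad D/2\le\|\theta-p\|\le2D.$$
Condition (2) therefore yields
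$$\psi(p+v)-\psi(p)\le-\langle f(p_\tau)-f(p),r\rangle+8\beta\tau D^2\le(-\mu/4+18\beta)\tau D^2.$$
For any $w$, the same increment is at most $A\tau D\le2\tau D^2$. Hence (6) gives
$$\langle\mathbb Eg,\theta-x\rangle\le(-\mu/4+21\beta+8\beta/\mu)D^2\le-\mu D^2/8.$$

*Case $e>\beta D$.* If $D=0$, then (11) is immediate. Otherwise take $v=s(\theta-x)/D$ in (6), which gives $\langle\mathbb Eg,\theta-x\rangle\le2AD$. Both $A$ and $D$ are at most $C_\mu e$, so (11) follows.

We also have $\|g\|^2\le8N(D^2+e^2)$. Since the projection is non-expansive, the next iterate satisfies
$$\mathbb E\|x^+-\theta\|^2\le\Big(1-\frac{\mu^2}{512N}\Big)D^2+\frac{C_\mu e^2}{N}.\tag{12}$$

Unconditionally, $\mathbb Ee^2\le4\sigma^2/t$. Let $V_k$ be the MSE after the steps at time $2^k$, with $V_{-1}\le1$. Iterating (12) gives $V_k\le V_{k-1}/4+C_\mu\sigma^22^{-k}$, and hence $V_k\le C_\mu\sigma^22^{-k}$. The estimate is constant between these times, so the MSE bound follows. Since $\sum_kV_k<\infty$, the estimate converges almost surely.

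By (12), the same MSE bound holds at all intermediate iterates. The integers that define $A$ therefore have expected sum at most $C_\mu N$. By Jensen's inequality, transmitting them costs at most $C_\mu N\log N$ bits per step. Each communication time has $O(N/\mu^2)$ steps, and each call to the routine costs at most $C_\mu N^2M^2\log^2(NM)$ bits. ∎

### A.2 Tools for the lower bounds

The first lemma follows the method of [14]. The input consists of $K$ columns of length $N$, and agent $n$ sees the $n$-th entry of each column.

**Lemma 1.** *Let $\mathcal T$ be a tree with $Q\ge1$ edges. Its vertices are columns, and adjacent columns differ in exactly one entry. Let $z^*\notin\mathcal T$ be a column such that, for each $n$, some vertex has $n$-th entry $z_n^*$.*

*Consider the inputs in which one column equals $z^*$ and all others are vertices of $\mathcal T$. Suppose $K\ge4$, and that a protocol of at most $b$ bits lets agent 1 locate $z^*$ with probability at least $1/2$ on every such input. Then*
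$$b+\lceil\log_2K\rceil\ge\frac{K}{128Q^4}.$$

*Proof.* Extend the protocol arbitrarily to other inputs, within the same budget. Append the answer to the transcript $\Pi$, which then has at most $b'=b+\lceil\log_2K\rceil$ bits.

Generate each column independently by choosing a uniform edge and then a uniform endpoint $B_j$. In the *planted* experiment, one uniformly chosen column is replaced by $z^*$. Fix the protocol's randomness so that it succeeds in this experiment with probability at least $1/2$. In the unplanted experiment, independence gives
$$\sum_jI(\Pi;B_j\mid\text{edges})\le b'.$$

Fix $j$ and the edges of the other columns. Each of their endpoint choices affects only one agent. Hence, when column $j$ is set to $z$, the law of the transcript has the product form $P_z(\pi)=\prod_nq_n(z_n,\pi)$.

Root the tree at $o$ and orient its edges away from $o$. For an edge $e=(z,z')$, let $d_e$ be the total variation distance between $P_z$ and $P_{z'}$, and let $d=\sum_ed_e$. By Pinsker's inequality, the information about a uniform endpoint of $e$ is at least $d_e^2/2$. Averaging over $j$ and the other edges gives $\mathbb Ed\le Q\sqrt{2b'/K}$.

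If $e$ changes entry $n$, put $r_e=\min\{1,q_n(z_n',\cdot)/q_n(z_n,\cdot)\}$, with $r_e=0$ where the denominator vanishes. For each $n$, follow the path from $o$ to a vertex with entry $z_n^*$. Each edge changes the entry of only one agent, so
$$P_{z^*}\ge P_o\prod_er_e.$$
For $e=(z,z')$ we have $\mathbb E_{P_z}(1-r_e)=d_e$. Adding the distances along the path from $o$ to $z$ gives $\mathbb E_{P_o}(1-r_e)\le d$. Thus $P_{z^*}$ is within $Qd$ of $P_o$, and within $(Q+1)d$ of $P_z$ for every vertex $z$.

Without planting, the answer equals the uniform index $j$ with probability $1/K$. Therefore $\frac12\le\frac1K+2Q^2\sqrt{2b'/K}$, which proves the lemma. ∎

**Lemma 2.** *There is an absolute $c_1>0$ with the following property. If $0<\zeta\le1/8$ and $K=\lfloor\exp(c_1M\zeta^2)\rfloor\ge4$, there are unit vectors $u_1,\dots,u_K$ with $|\langle u_i,u_j\rangle|\le\zeta$ for $i\ne j$. Moreover, for $\|x\|\le2$, the set $I(x)=\{j:|\langle x,u_j\rangle|\ge\zeta\}$ satisfies*
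$$|I(x)|\le16/\zeta^2,\qquad\sum_{j\in I(x)}\langle d,u_j\rangle^2\le4\|d\|^2\quad\text{for all }d.\tag{13}$$

*Proof.* Take independent entries $\pm M^{-1/2}$. By Hoeffding's inequality, the pairwise bound fails with probability at most $K^2e^{-M\zeta^2/2}$.

An $M\times k$ random sign matrix has norm at most $\sqrt M+C\sqrt k+y$, except with probability $2e^{-cy^2}$ [16, Theorem 5.39]. Put $k_0=\lfloor16/\zeta^2\rfloor+1$, so that $k_0\le k_0\ln K\le17c_1M$. For small $c_1$, a union bound gives a realization in which the pairwise bound holds and every set of at most $k_0$ vectors forms a matrix of norm at most 2.

If $I(x)$ contained $k_0$ indices, we would have $k_0\zeta^2\le4\|x\|^2\le16$. This is false, so (13) follows. ∎

The next function lets an agent add up to $k$ contributions while keeping its Lipschitz constant under control. For $z\in\mathbb R^K$, define
$$T_k(z)=\max_{|I|\le k}\sum_{j\in I}z_j,\qquad\Phi_k(z)=T_k(z)-T_k(-z).$$

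**Lemma 3.**

*(i) The function $\Phi_k$ is $2\sqrt k$-Lipschitz, and $\Phi_k(0)=0$.*

*(ii) If $z_j=0$, then $|\Phi_k(z+se_j)-\Phi_k(z)-s|\le\|z\|/\sqrt k$ for all real $s$.*

*(iii) If $\dot z$ is supported in $\operatorname{supp}z$, the one-sided derivative of $\Phi_k$ at $z$ along $\dot z$ is $\sum_{j\in I}\dot z_j$ for some $I\subset\operatorname{supp}z$ with $|I|\le2k$. If $|\operatorname{supp}z|\le k$, then $I=\operatorname{supp}z$.*

*Proof.* The function $T_k$ is a maximum of linear forms of norm at most $\sqrt k$, which gives (i).

For (ii), oddness lets us assume $s\ge0$. Let $\ell\le\|z\|/\sqrt k$ be the $k$-th largest positive entry of $z$, or zero if there are fewer than $k$. Adding $se_j$ raises $T_k(z)$ by $(s-\ell)_+$ and leaves $T_k(-z)$ unchanged.

For (iii), the one-sided derivative of a finite maximum equals that of one of the maximizing forms. A maximizing set for $T_k(z)$ contains no negative entry. It contains all positive entries if there are at most $k$ of them. The same applies to $-z$. ∎

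### A.3 Proof of Theorem 4.2

Let $a\le1/4$ be below a sufficiently small absolute constant, and let $0<\zeta\le a/600$. Both are chosen in Step 4. Take the vectors of Lemma 2, and write
$$\xi_j=\langle x,u_j\rangle,\qquad\rho=\sqrt{\|x\|^2+a^2},\qquad q=a^2/\rho\le a.$$

**Step 1: a convex valley.** With $\widehat u_j=(u_j,a)/\sqrt{1+a^2}$, define
$$F_j(x)=\min_{s\in\mathbb R}\big\{\|(x,a)-s\widehat u_j\|+2\zeta|s|\big\}.$$
This function is convex and 1-Lipschitz, and $F_j(u_j)\le3\zeta$. It also satisfies $F_j(x)\ge\min_s\|(x-su_j,\ a(1-s))\|$. Hence
$$F_j(x)\le a/10\quad\Longrightarrow\quad\|x-u_j\|\le1/8.\tag{14}$$

Carrying out the minimization gives $F_j=Z(\xi_j,\rho)$, where $Z(v,\rho)=\rho\,\Psi((v+a^2)/\rho)$. Here, with $\omega=y/\sqrt{1+a^2}$,
$$\Psi(y)=\begin{cases}1,&|\omega|\le2\zeta,\\2\zeta|\omega|+\sqrt{1-4\zeta^2}\,\sqrt{1-\omega^2},&2\zeta\le|\omega|\le1.\end{cases}$$

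On $[-1/2,1/2]$, the derivative $\Psi'$ is $C$-Lipschitz and vanishes for $|y|\le2\zeta$. Put $\chi(y)=\Psi(y)-y\Psi'(y)$. On the same interval, $\chi'=-y\Psi''$ is piecewise $C$-Lipschitz, with two jumps of size $O(\zeta)$. Thus
$$|\Psi'(y)|\le C(|y|-2\zeta)_+,\qquad|\chi'(y)-\chi'(y')|\le C(|y-y'|+\zeta).\tag{15}$$
The radial function $F_0=Z(0,\rho)$ is $C$-Lipschitz.

**Step 2: many valleys in one Lipschitz function.** Let $S$ be the odd function that is zero on $[0,\zeta]$, equals the identity on $[2\zeta,\infty)$, and is linear in between. Put $v_j=\rho S(\xi_j/\rho)$. The vector $v$ is supported in $I(x/\rho)$, and (13) gives $\|v\|\le2\rho$.

Almost everywhere,
$$\nabla v_j=S'(y)u_j+(S(y)-yS'(y))\nabla\rho,\qquad y=\xi_j/\rho.$$
We have $|S'|\le2$ and $|S(y)-yS'(y)|\le2|y|$. By (13), the map $x\mapsto v$ is therefore 8-Lipschitz.

Define the remainder
$$b_j=Z(v_j,\rho)-F_0-\Psi'(q)v_j.$$
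With $k=\lceil a^{-2}\rceil$ and $\alpha\in[0,1]^K$, put
$$G_\alpha=\sum_j\alpha_jb_j+\Psi'(q)\,\Phi_k(\alpha\circ v),$$
where $\circ$ is the entrywise product. We claim that, on $\Theta$,
$$\operatorname{Lip}(G_\alpha)\le C,\qquad|G_\alpha-G_{\alpha'}|\le C\|\alpha-\alpha'\|_\infty.\tag{16}$$
The functions involved are locally Lipschitz, so it suffices to bound gradients almost everywhere.

At most 64 indices have $|\xi_j|>\rho/4$. For these, $v_j=\xi_j$ and $Z(v_j,\rho)=F_j$ near $x$. Thus $b_j$ and its gradient are bounded by $C$.

For the other indices, put $p=v_j/\rho$, so that $|p|+q\le1/2$. Regard $b_j$ as a function of $(v_j,\rho)$. Then
$$\partial_vb_j=\Psi'(p+q)-\Psi'(q),\qquad\partial_\rho b_j=\chi(p+q)-\chi(q)-p\chi'(q).$$
The Lipschitz bound on $\Psi'$ and (15) give
$$|b_j|\le C\rho p^2,\qquad|\partial_vb_j|\le C|p|,\qquad|\partial_\rho b_j|\le C(p^2+\zeta|p|).$$
If $p\ne0$, then $j\in I(x/\rho)$ and $p^2+\zeta|p|\le2\xi_j^2/\rho^2$. By (13), both $\sum_j|\partial_\rho b_j|$ and $\sum_j|\partial_vb_j|^2$ are at most $C$. Since $v$ is 8-Lipschitz, $\sum_j\alpha_jb_j$ has bounded gradient. Likewise, $\sum_j|b_j|\le C$.

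Finally, $|\Psi'(q)|\le Ca$, and the gradient of $\Psi'(q)$ in $x$ has norm at most $Ca/\rho$. By Lemma 3(i), $\Phi_k(\alpha\circ v)$ is $(C/a)$-Lipschitz and is bounded by $C\rho/a$. Changing $\alpha$ to $\alpha'$ changes it by at most $C\rho\|\alpha-\alpha'\|_\infty/a$. This proves (16).

**Step 3: the instances.** Form $n_0=\lfloor N/2\rfloor$ pairs of agents, and put $m=\lceil\sqrt N/a^3\rceil$. The tree $\mathcal T$ consists of $n_0$ paths from the zero column. Along path $i$, the entries of pair $i$ run through
$$(0,0),\ (\tfrac1m,0),\ (\tfrac1m,\tfrac1m),\ (\tfrac2m,\tfrac1m),\ \dots,\ (1,1),$$
and all other entries are zero. The column $z^*$ gives $(1,0)$ to every pair, and zero to an unpaired agent. Lemma 1 applies with $Q\le mN$.

Let $\alpha^n$ be the row of agent $n$. Set
$$h_{2i-1}=F_0+\frac N{n_0}G_{\alpha^{2i-1}},\qquad h_{2i}=F_0-\frac N{n_0}G_{\alpha^{2i}},$$
and give $F_0$ to an unpaired agent. By (16), these functions are $C_0$-Lipschitz for an absolute $C_0\ge1$.

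Let $j$ be the position of $z^*$, and put $\bar\alpha^i=\alpha^{2i-1}-e_j$. Then $\|\bar\alpha^i-\alpha^{2i}\|_\infty\le1/m$. Lemma 3(ii), the bound $|\Psi'(q)|\le Ca^2/\rho$, and (16) give
$$\big|G_{\alpha^{2i-1}}-G_{\alpha^{2i}}-\big(Z(v_j,\rho)-F_0\big)\big|\le\frac{Ca^3}{\rho}\|\bar\alpha^i\circ v\|+\frac Cm.$$
The vectors $\bar\alpha^i$ have disjoint supports. By the Cauchy–Schwarz inequality, the average of $\|\bar\alpha^i\circ v\|$ over the pairs is at most $2\rho/\sqrt{n_0}$. Therefore $|H-Z(v_j,\rho)|\le Ca^3/\sqrt N$.

We have $v_j\ne\xi_j$ only if $|\xi_j|\le2\zeta\rho$, and then $|v_j-\xi_j|\le\zeta\rho$. Between these two values, (15) gives $|\partial_vZ|\le Cq$. Hence $|Z(v_j,\rho)-F_j|\le Ca^2\zeta$, and
$$|H-F_j|\le C\big(a^3/\sqrt N+a^2\zeta\big)\quad\text{on }\Theta.\tag{17}$$

**Step 4: the reduction.** For a small absolute $c'$, choose
$$\zeta^2=c'\min\{\Delta^2/\varepsilon^4,\ \Delta/\varepsilon\},\qquad a=\max\{100C_0\varepsilon,\ 600\zeta\}.$$
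Since $\varepsilon\le c$ and $\Delta\le\varepsilon$, the number $a$ is as small as required. The hypothesis on $\mathcal E$ ensures $K\ge4$.

Multiply all costs by $100\varepsilon/a\le1/C_0$. They become 1-Lipschitz, and the error in (17) becomes at most
$$C\big(\varepsilon^3/\sqrt N+\varepsilon^2\zeta+\varepsilon\zeta^2\big).$$
This is at most $\Delta$ when $c'$ is small and the constant $C$ in the theorem is large. Thus Assumption 1 holds.

Accuracy $\varepsilon$ for the scaled costs is accuracy $a/100$ for the unscaled ones. By (17),
$$\mathbb EF_j(\widehat x)\le3\zeta+a/100+Ca^3\le a/40.$$
By Markov's inequality and (14), the vector $u_i$ nearest to $\widehat x$ is $u_j$ with probability at least $3/4$.

Suppose the protocol costs at most $\mathcal C$ on every instance. Stopping it after $4\mathcal C$ bits leaves success probability at least $1/2$. Lemma 1 gives
$$4\mathcal C+\lceil\log_2K\rceil\ge\frac{K}{128(mN)^4}.$$
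Here $K=\lfloor\exp(c_1c'\mathcal E)\rfloor$, and $mN$ is polynomial in $N/\varepsilon$. The hypothesis on $\mathcal E$ now yields $\mathcal C\ge\exp(c\mathcal E)$. ∎

### A.4 Proof of Theorem 4.4

Use $\zeta=\tau/400$, the curve $\Gamma$ of Section 5, and the vectors of Lemma 2. Put $k=\lceil1/\tau\rceil$ and $n_0=\lceil C/\tau\rceil\le N$, where $C$ is the constant in the theorem. Agents $n>n_0$ have $f_n=0$.

Let $\mathcal T$ be the star with center 0 and leaves $e_1,\dots,e_{n_0}$, and let $z^*=e_1+\dots+e_{n_0}$. The row of agent $n\le n_0$ is then the indicator of a set $S_n$. These sets share one index $j^*$ and are otherwise disjoint. With $\xi_j=\langle x,u_j\rangle$, define
$$W_n(x)=\Big(x+\sum_{j\in S_n}(\Gamma_1(\xi_j)-\xi_j)u_j,\ \ \Phi_k\big((\Gamma_2(\xi_j)\mathbf 1_{j\in S_n})_j\big)\Big),\qquad f_n=\frac{W_n}{2\sqrt{n_0}}.$$

**Step 1: comparison with the example.** Let $U=U_{u_{j^*}}$. Fix $\|x\|<2$ and a direction $d$, and put
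$$I_n=(S_n\cap I(x))\setminus\{j^*\},\qquad\omega_n^2=\sum_{j\in I_n}\langle d,u_j\rangle^2.$$
The sets $I_n$ are disjoint. By (13), $\sum_n\omega_n^2\le4\|d\|^2$, and at most $16/(k\zeta^2)$ agents have $|I_n|\ge k$.

Consider the one-sided derivative of $W_n-U$ at $x$ along $d$. By (13), its first $M$ coordinates have norm at most $3\omega_n$. The derivative $\Gamma_2'$ vanishes wherever $\Gamma_2$ does, so Lemma 3(iii) applies to the last coordinate. If $|I_n|<k$, the term with index $j^*$ cancels against $U$. The last coordinate is therefore at most
$$\sqrt{2k}\,\omega_n+\|d\|\,\mathbf 1_{\{|I_n|\ge k\}}$$
in absolute value.

It follows that the stacked map $E=n_0^{-1/2}(W_n-U)_{n\le n_0}$ satisfies
$$\operatorname{Lip}(E)^2\le\frac1{n_0}\Big(36+16k+\frac{32}{k\zeta^2}\Big)=O\Big(\frac1{n_0\tau}\Big)$$
on the ball of radius 2. For large $C$, this gives $\operatorname{Lip}(E)\le1/20$.

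On the active agents, $2f=n_0^{-1/2}(U,\dots,U)+E$. By Proposition 2, any map of this form with $\operatorname{Lip}(E)\le1/15$ is 2-Lipschitz. It also satisfies (2) with constant at least
$$\frac12-\frac{2\sqrt2}{15}-\frac1{225}>\frac14.$$
Thus $f$ satisfies Assumption 2 with $\mu=1/16$.

**Step 2: the data and smoothness.** Let $\theta=u_{j^*}/2$. For $j\ne j^*$ we have $|\langle\theta,u_j\rangle|\le\zeta/2$. Hence $W_n$ is affine near $\theta$, and
$$W_n(\theta)=(0,\Gamma_2(1/2)).$$
This value does not depend on the input.

Convolve every $f_n$ with the same symmetric smooth probability kernel of small support. The value at $\theta$ is unchanged, and the bound $\operatorname{Lip}(E)\le1/20$ persists on $\Theta$. Since $DU$ is uniformly continuous, the change in $U$ has arbitrarily small Lipschitz constant. It can be absorbed into $E$ within the bound $1/15$. We may therefore take the models to be $C^\infty$.

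**Step 3: the reduction.** Each agent can build its sensing function from its own row. It can also simulate its observations without communication, because their law does not depend on the input.

The points $u_j/2$ are more than $1/2$ apart. An estimate with MSE at most $1/64$ is within $1/4$ of $\theta$ with probability at least $3/4$, and it then identifies $j^*$.

Suppose $\mathcal C_t\le\mathcal C$ on all these instances. Stop the protocol after $4\mathcal C$ bits and apply Lemma 1 with $Q=n_0$. This gives
$$4\mathcal C+\lceil\log_2K\rceil\ge\frac{K}{128n_0^4}.$$
Here $K=\lfloor\exp(c_1M\tau^2/400^2)\rfloor$ and $n_0=\lceil C/\tau\rceil$. Since $M\tau^2\ge C\log(2/\tau)$, taking $C$ large gives $\mathcal C\ge\exp(cM\tau^2)$. ∎
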